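\documentclass[preprint,number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Randomized LU with Nearly Gaussian Error Bounds\\ from Logarithmically Many Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized LU and SVD algorithms multiply an $m\times n$ matrix by a random test matrix with $l$ columns. For a Gaussian test matrix and $k\le l\le 2k$, the spectral error is $O(\sqrt{nk}/(l-k+1))\,\sigma_{k+1}$. For every fixed $\eps>0$, we construct an explicit test matrix from $O_\eps(\log n)$ random bits that attains this bound up to a factor $O_\eps(k^\eps)$. The guarantee holds for every real input, in exact arithmetic, with probability $1-\eps$. The number of bits is optimal up to a constant factor when $l<n$. No oversampling is needed, and for $l=k$ the test matrix can be applied to a vector in nearly linear time. The same construction gives an oblivious perturbation of norm at most one, again from $O_\eps(\log n)$ bits, after which any real $n\times n$ matrix has smallest singular value $\Omega_\eps(n^{-1-\eps})$ with probability $1-\eps$.
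\end{abstract}

\end{frontmatter}

\section{Introduction}

A large $m\times n$ matrix $A$ is often factorized in two stages. It is first multiplied by a random $n\times l$ test matrix $G$, and the range of $AG$ then stands in for the range of $A$ \cite{HMT}. The randomized LU decomposition of Shabat, Shmueli, Aizenbud and Averbuch \cite{SSAA} turns this sample into triangular factors $L,U$ and permutations $P,Q$. If $G$ is Gaussian, $k\le l\le 2k$ and all $l$ columns are kept, then with any fixed probability below one,
\begin{equation}\label{eq:gauss}
\Vert PAQ-LU\Vert=O\left(\frac{\sqrt{nk}}{l-k+1}\right)\sigma_{k+1}(A).
\end{equation}

A faster variant in \cite{SSAA} uses a subsampled random Fourier transform (SRFT). Its analysis needs $l$ to be much larger than $k$, and it was less accurate in experiments with $l=k+3$. The explanation offered there is that an SRFT is drawn from a much smaller space than a Gaussian matrix. This raises a basic question: how large must the sample space be for a bound like \eqref{eq:gauss} to hold?

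We show that an explicit space of polynomial size suffices, up to an arbitrarily small loss in the exponent. There are two contributions, both for real matrices and fixed $\eps>0$. First, for all $k\le l\le 2k$ we construct a test matrix from $O_\eps(\log n)$ bits that satisfies \eqref{eq:gauss} up to a factor $O_\eps(k^\eps)$, with probability $1-\eps$. At least $\log_2(n/4)$ bits are necessary if $l<n$. For $l=k$, the matrix is built from Fourier transforms and can be applied in nearly linear time. Second, we derandomize the smoothed analysis of the smallest singular value \cite{SST}. With $O_\eps(\log n)$ bits and probability $1-\eps$ we obtain the lower bound $\Omega_\eps(n^{-1-\eps})$, where Gaussian noise of the same norm gives $\Omega(n^{-1})$.

Let $V$ hold the $k$ leading right singular vectors of $A$. We build $G$ in $O(\log k)$ steps, each of which removes a fraction of the small singular values of $V^TG$. A step can therefore spend only $O(1)$ new bits, and this causes two difficulties.

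The first is that a bounded number of low rank matrices cannot detect every subspace. Each step must therefore reuse old bits, although the subspace to be detected depends on them. We take the left and right factors of each term from two independent streams of bits. Given one stream, the recent bits of the other can change the matrix only inside a known subspace of small dimension. This limits the dependence enough.

The second is that a step with $O(1)$ new bits may fail with constant probability. We run delayed copies of the process on the same bits, with geometrically smaller weights. A copy has a negligible effect until a failure occurs, and then it takes over.

Section \ref{sec:related} describes earlier work, and Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} contains the algorithm, the construction, its cost and the proofs.

\section{Related Work}\label{sec:related}

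Gaussian and SRFT test matrices are analyzed in \cite{HMT}, and the worst-case Gaussian error is determined in \cite{WC}. Oblivious subspace embeddings can be generated from polylogarithmically many bits \cite{NN,CDDR1}. Those results concern $l\ge(1+c)k$ and do not reach $l=k$.

For $l=k$, the rank extractors of Gabizon and Raz \cite{GR} give an explicit polynomial-size family in which most members make $V^TG$ invertible; see also \cite{FG}. Their proofs are algebraic and give no inverse-polynomial bound on the smallest singular value. Apers, Edenhofer, Mathieu-Bloise and Mukhopadhyay \cite{AEMM} study a quantitative notion, robust subspace designs, and obtain polynomial-size families by Gaussian sampling and a net argument.

The closest work is by Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR2}. They ask how many random bits an oblivious perturbation needs in order to make every matrix well conditioned, and they achieve condition number $O(n)$ with $O(n\log n)$ bits. Theorem \ref{thm:pert} uses $O_\eps(\log n)$ bits and loses a factor $n^\eps$.

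Several of our tools come from elsewhere. Following a resolvent trace while its argument moves is the barrier method of \cite{BSS}. Removing a deficiency in stages resembles repeated condensing in extractor theory \cite{RSW}. Our block maps are a matrix-valued CountSketch \cite{CW,NN}, with blocks from the quantum expander of Gross and Eisert \cite{GE}. The count of failure intervals in Section \ref{sec:core} is in the style of interactive coding \cite{Sch}.

\section{Preliminaries}\label{sec:prelim}

Matrices are real unless stated otherwise, and arithmetic is exact. The spectral, Frobenius and nuclear norms are $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_*$. An isometry is a matrix with orthonormal columns. A random matrix is \emph{explicit} if it is computed from its random bits in polynomially many arithmetic operations, with square roots and roots of unity allowed.

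\subsection{Soft nullity}

For $\eta>0$ put
\[
S_\eta(M)=(I+\eta^{-2}M^TM)^{-1},\qquad \nu_\eta(M)=\tr S_\eta(M).
\]
For square $M$ we have $\nu_\eta(M)=\nu_\eta(M^T)=\sum_i\eta^2/(\eta^2+\sigma_i(M)^2)$. This is a smoothed count of the singular values below $\eta$, and it is nondecreasing in $\eta$.

\begin{lemma}\label{lem:nu}
Let $M$ be square.
\begin{enumerate}
\item[(a)] $|\nu_\eta(M+F)-\nu_\eta(M)|\le\min\{\rank F,\ \Vert F\Vert_*/\eta\}$.
\item[(b)] If $M$ is the Schur complement of an invertible trailing block of $Z$, then $\nu_\eta(M)\le\nu_\eta(Z)$.
\item[(c)] If $\eta^2=(1-2\kappa)\bar\eta^2$ with $0<\kappa<1/2$, and $S=S_\eta(M)$, then $\nu_{\bar\eta}(M)\ge\tr S+2\kappa\tr(S-S^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,\infty)$ the function $1/(1+x^2)$ is decreasing and $1$-Lipschitz, with values in $[0,1]$. So (a) follows from the singular value inequalities of Weyl and Mirsky. In (b), $M^{-1}$ is a submatrix of $Z^{-1}$, and the singular case follows by continuity. In (c), an eigenvalue $s$ of $S$ corresponds to the eigenvalue $s/(1-2\kappa(1-s))\ge s+2\kappa s(1-s)$ of $S_{\bar\eta}(M)$.
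\end{proof}

\subsection{Sign matrices}

For fixed $s$, a family of $b$ uniform strings of $a$ bits that are $s$-wise independent can be generated from $O_s(a+\log b)$ bits, by evaluating a random polynomial over a binary field. The next bound is obtained by integrating the subgaussian covariance tail bound of \cite{KL}.

\begin{lemma}[\cite{KL}]\label{lem:KL}
Let $X$ be an $n\times p$ matrix of independent uniform signs. Let $0\preceq T\preceq I$ and $\tr T\le R$, where $1\le R\le p$. For each integer $s\ge1$,
\[
\E\Vert T^{1/2}(XX^T/p-I)T^{1/2}\Vert^{2s}\le(C_sR/p)^s,
\]
where $C_s$ depends only on $s$.
\end{lemma}

\subsection{Quantum expanders}

Let $\mathcal D=\{2\cdot3^a:a=0,1,2,\dots\}$.

\begin{lemma}\label{lem:exp}
For $d\in\mathcal D$ and $0<\lambda\le1/2$ there is an explicit random orthogonal $d\times d$ matrix $O$ such that, for all $X$,
\begin{equation}\label{eq:exp}
\Big\Vert\E\,OXO^T-\frac{\tr X}{d}I\Big\Vert_F\le\lambda\Vert X\Vert_F,\qquad
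\E(\tr OX)^2\le\Big(\frac1d+\lambda d\Big)\Vert X\Vert_F^2 .
\end{equation}
It uses $O(\log(1/\lambda))$ bits and is applied in $O(d\log d\log(1/\lambda))$ operations.
\end{lemma}

\begin{proof}
In every odd dimension, \cite{GE} gives eight complex unitaries whose average conjugation contracts traceless matrices by $5\sqrt2/8$ in Frobenius norm. Each is a product of a bounded number of Fourier transforms and diagonal matrices. In dimension $d/2$, multiply $O(\log(1/\lambda))$ independent choices, and let $O_1$ be the real $d\times d$ form of the product. Put $O=O_1(\omega\otimes I_{d/2})$, where $\omega$ is uniform among
\[
\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}0&\pm1\\1&0\end{pmatrix}.
\]
Averaging over $\omega$ projects $X$ orthogonally onto a matrix $I_2\otimes X'$ with the same trace. This matrix is the real form of $X'$, so the first inequality follows.

The first inequality bounds an operator on a space of dimension $d^2$. Hence the array $\E O_{ab}O_{ce}-\delta_{ac}\delta_{be}/d$ has Euclidean norm at most $\lambda d$. Cauchy--Schwarz gives the second inequality.
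\end{proof}

\subsection{Block maps}

A \emph{block map} with accuracy $\lambda$ is a $d\times bd$ matrix
\[
\psi=(\zeta_1O_1,\dots,\zeta_bO_b).
\]
Here $O_a$ is as in Lemma \ref{lem:exp}, $\zeta_a$ is a uniform sign independent of $O_a$, and the pairs $(\zeta_a,O_a)$ are $8$-wise independent. It uses $O(\log(b/\lambda))$ bits, and satisfies $\psi\psi^T=bI$ and $\E\psi^T\psi=I$.

\begin{lemma}\label{lem:block}
Let $W\succeq0$ be fixed and $\Delta=\psi^T\psi-I$. Then
\begin{align}
\E\Vert W^{1/2}\Delta W^{1/2}\Vert_F^2&\le 2(\tr W)^2/d+2\lambda b\Vert W\Vert_F^2,\label{eq:b1}\\
\E(\tr W\Delta)^2&\le2(1/d+\lambda d)\Vert W\Vert_F^2.\label{eq:b2}
\end{align}
If $\lambda^2b\le1$, then, with an absolute implied constant,
\begin{equation}\label{eq:b3}
\E\Big\Vert\psi W\psi^T-\frac{\tr W}{d}I\Big\Vert_F^4=O(\Vert W\Vert_F^4).
\end{equation}
\end{lemma}

\begin{proof}
Each term in these expectations involves at most eight pairs, so we may assume full independence. If the $Z_{ac}$ do not depend on the signs, then
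\[
\E_\zeta\Big\Vert\sum_{a\ne c}\zeta_a\zeta_cZ_{ac}\Big\Vert_F^2\le2\sum_{a\ne c}\Vert Z_{ac}\Vert_F^2.
\]
Write $W_{ac}$ for the blocks of $W$. In \eqref{eq:b1} we have $\Vert Z_{ac}\Vert_F^2=\langle O_aW_{aa}O_a^T,O_cW_{cc}O_c^T\rangle$. Its mean is at most $\tr W_{aa}\tr W_{cc}/d+\lambda^2\Vert W_{aa}\Vert_F\Vert W_{cc}\Vert_F$, and summing gives \eqref{eq:b1}. In \eqref{eq:b2} we have $Z_{ac}=\tr(O_cW_{ca}O_a^T)$, and we apply \eqref{eq:exp} given $O_a$.

For \eqref{eq:b3}, the off-diagonal blocks contribute a polynomial of degree two in the signs, with $\Vert Z_{ac}\Vert_F=\Vert W_{ac}\Vert_F$. By Bonami's inequality, applied entrywise, its fourth moment is at most $81(2\Vert W\Vert_F^2)^2$. The remaining sum $\sum_aO_aW_{aa}O_a^T$ has mean within $\lambda\sqrt b\Vert W\Vert_F$ of $(\tr W/d)I$. Its centered summands are independent with norms at most $2\Vert W_{aa}\Vert_F$, so their sum has fourth moment at most $3(4\Vert W\Vert_F^2)^2$.
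\end{proof}

\section{Randomized LU with a Short Seed}\label{sec:main}

Algorithm \ref{alg:lu} is the procedure of \cite{SSAA} with a new test matrix. It keeps all $l$ sampled columns, so the output has rank at most $l$. Throughout, $n\ge2$, and $C,c>0$ denote constants that depend only on $\eps$.

\begin{algorithm}[H]
\caption{Randomized LU with a short seed}\label{alg:lu}
\textbf{Input:} An $m\times n$ matrix $A$, integers $1\le k\le l\le\min\{2k,m,n\}$, and $\eps\in(0,1)$.\\
\textbf{Output:} Permutations $P,Q$, a lower trapezoidal $m\times l$ matrix $L$ and an upper trapezoidal $l\times n$ matrix $U$.
\begin{algorithmic}[1]
\STATE Draw the test matrix $G$ of Theorem \ref{thm:sketch}.
\STATE Factor $PAG=L_yU_y$ by partial pivoting, with $L_y$ unit lower trapezoidal.
\STATE Factor $(L_y^\dagger PA)Q=L_bU$ by column pivoting.
\STATE $L\gets L_yL_b$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lu}
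Algorithm \ref{alg:lu} uses at most $C\log n$ random bits. For every $A$, with probability at least $1-\eps$,
\[
\Vert PAQ-LU\Vert\le Ck^\eps\frac{\sqrt{nk}}{l-k+1}\,\sigma_{k+1}(A).
\]
\end{theorem}

This follows from a property of the test matrix alone, which applies equally to the randomized SVD.

\begin{theorem}\label{thm:sketch}
Let $\eps\in(0,1)$ and $1\le k\le l\le\min\{2k,n\}$. There is an explicit random $n\times l$ matrix $G$, using at most $C\log n$ bits, with the following property. For every $n\times k$ isometry $V$, with probability at least $1-\eps$, the matrix $V^TG$ has rank $k$ and
\[
\frac{\Vert G\Vert}{\sigma_k(V^TG)}\le Ck^\eps\frac{\sqrt{nk}}{l-k+1}.
\]
If $l=k$, then $G$ and $G^T$ are applied to a vector in $Cn\log^{O(1)}n$ operations.
\end{theorem}

\begin{theorem}\label{thm:pert}
Let $\eps\in(0,1)$. There is an explicit random $n\times n$ matrix $E$ with $\Vert E\Vert\le1$ such that every $n\times n$ matrix $A$ satisfies
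\[
\PP\big(\sigma_n(A+E)\ge cn^{-1-\eps}\big)\ge1-\eps .
\]
It uses at most $C\log n$ bits and is applied to a vector in $Cn\log^{O(1)}n$ operations.
\end{theorem}

Most of the work goes into the next statement.

\begin{proposition}\label{prop:core}
For $0<\eps\le1/4$ there are $R_0\ge1$ and $c_0\in(0,1]$, depending only on $\eps$, such that the following holds. For $k\le n$ and $R\ge R_0$ there is an explicit random $n\times k$ matrix $G_0$, using at most $C\log n$ bits, with $\Vert G_0\Vert\le C\log(2k)\sqrt{n/k}$. For every $k\times k$ matrix $M_0$ and every $n\times k$ isometry $V$,
\[
\PP\big(\nu_\eta(M_0+V^TG_0)\le R\big)\ge1-\eps,\qquad\text{where }\eta=c_0(R/k)^{1+6\eps}.
\]
\end{proposition}

If $R\ge k$ we may take $G_0=0$, so we assume $R<k$ in the proof.

\subsection{Construction of the test matrix}

\paragraph{Constants} Let $\delta=\eps/34$, and let $K\ge1/\delta$ be a power of $3$. For a small power $\gamma$ of $1/3$, put
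\[
H=K^6/\gamma,\quad \Gamma=H^{20},\quad\Lambda=\Gamma^3,\quad q=\gamma^{3/2},\quad\beta=\frac{\eps\gamma}{36\ln\Lambda},\quad R_0=\frac{12}{\gamma}.
\]
Fix $\gamma$ so small that
\begin{equation}\label{eq:gamma}
\gamma\le\delta^2/8,\qquad 2C_0\gamma^2/\delta^4\le q\le\eps\beta/12,
\end{equation}
where $C_0$ is the absolute constant in Lemma \ref{lem:window}. This is possible because $\ln\Lambda=60\ln(K^6/\gamma)$.

\paragraph{Windows} A \emph{stream} is a sequence of independent seeds indexed by time $u\in\mathbb Z$, each of $O(\log\Gamma)$ bits. Let $w\le N$ belong to $\mathcal D$, and put $d_i=\min\{N,w\Gamma^{2^i-1}\}$. The \emph{window} of size $w$ at time $u$ is the $w\times N$ matrix
\[
\Psi=\psi_0\psi_1\psi_2\cdots .
\]
If $d_i=N$, then $\psi_i=I$. Otherwise $\psi_i$ is a $d_i\times d_{i+1}$ block map with accuracy $\Gamma^{-2^{i+1}}$. It reads its $O(2^i\log\Gamma)$ bits from the $2^i$ seeds with times in
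\[
(u-2^{i+1}+1,\ u-2^i+1].
\]
The factors of one window are independent, but different windows share seeds. We have $\Psi\Psi^T=(N/w)I$.

\paragraph{Schedule} Start with $r_0=k$ and $\eta_0=1$. For $t\ge1$, let $w_t$ be the largest number $2\cdot3^a$, $a\in\mathbb Z$, that is at most $\gamma r_{t-1}$. Put
\[
\kappa_t=\frac{w_t}{r_{t-1}}\in(\gamma/3,\gamma],\qquad r_t=r_{t-1}-(1-\eps)w_t,\qquad\eta_t^2=(1-2\kappa_t)\eta_{t-1}^2 .
\]
We have $-\kappa_t(1+2\gamma)\le\ln(\eta_t/\eta_{t-1})\le\ln(r_t/r_{t-1})\le-(1-\eps)\kappa_t$. Therefore
\begin{equation}\label{eq:sched}
r_t\le e^{-\gamma/6}r_{t-1},\qquad (r_t/k)^{1+2\eps}\le\eta_t\le r_t/k .
\end{equation}
The delayed copies of the schedule are indexed by $j\ge0$:
\[
r_{j,t}=K^jr_t,\quad w_{j,t}=K^jw_t,\quad\eta_{j,t}=(K/\Lambda)^j\eta_t,\quad\theta_{j,t}=\delta^{-2}\kappa_t\eta_{j,t}.
\]

Let $\tau$ be the first time with $K^{\lceil6\beta\tau\rceil}r_\tau\le R$, and let $J=\lceil6\beta\tau\rceil$. Such a time exists because $K\le\Lambda$ and $\Lambda^{\lceil6\beta t\rceil}\le\Lambda(k/r_t)^\eps$. By minimality, $R/2\le r_{J,\tau}\le R$. It follows that $k/r_\tau\le(2\Lambda k/R)^2$, and so
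\begin{equation}\label{eq:final}
\tau\le C\log(2k),\qquad \eta_{J,\tau}\ge\frac{R}{2\Lambda k}\Big(\frac{r_\tau}{k}\Big)^{3\eps}\ge c_0(R/k)^{1+6\eps}.
\end{equation}

\paragraph{The matrix} Let $N\ge n$ and $N'\ge k$ be the least such elements of $\mathcal D$. Take two independent streams, called left and right. A pair $\alpha=(j,t)$ with $j\ge0$ and $1\le t\le\tau$ is a \emph{term} if $w_\alpha\ge2$ and $r_\alpha<k$. Then $w_\alpha\in\mathcal D$ and $w_\alpha<k$. Let $\Phi_\alpha$ and $\Psi_\alpha$ be the windows of size $w_\alpha$ at time $t$ from the left and right streams, with $N$ and $N'$ columns respectively. The matrix $G_0$ is the leading $n\times k$ block of
\begin{equation}\label{eq:G0}
\sum_{\text{terms }\alpha}\theta_\alpha\Phi_\alpha^T\Psi_\alpha .
\end{equation}
By \eqref{eq:sched}, the summand $(j,t)$ has norm at most $\delta^{-2}\Lambda^{-j}\sqrt{NN'}/k$. With \eqref{eq:final}, this gives the norm bound in Proposition \ref{prop:core}.

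\subsection{Computational complexity analysis}\label{sec:cost}

A nontrivial factor $\psi_i$ has $\Gamma^{2^i-1}<N$. Thus a window reads only the last $O(\log n)$ seeds, and $G_0$ uses at most $C(\tau+\log n)\le C\log n$ bits. Once the seeds have been expanded, a window or its transpose is applied in $Cn\log^2n$ operations, by Lemma \ref{lem:exp}. There are at most $C\log^2(2k)$ terms, and expanding the seeds costs a polylogarithmic amount per block. Hence $G_0$ and $G_0^T$ are applied in $Cn\log^{O(1)}n$ operations.

\subsection{The effect of one term}

The two lemmas here are deterministic. In both, $M$ is $k\times k$, and $\Phi,\Psi$ are $w\times k$. The first treats terms of small weight.

\begin{lemma}\label{lem:weak}
Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\ker\Phi$ and $\ker\Psi$. Put $\hat S=S_\eta(\Pi M)$ and $\hat T=S_\eta(\Pi'M^T)$. For $\theta\ge0$,
\[
|\nu_\eta(M+\theta\Phi^T\Psi)-\nu_\eta(M)|\le\frac\theta\eta\sqrt{\tr(\Psi\hat S\Psi^T)\,\tr(\Phi\hat T\Phi^T)} .
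\]
Both $\tr\hat S$ and $\tr\hat T$ are at most $w+\min\{\nu_\eta(M),\nu_\eta(M+\theta\Phi^T\Psi)\}$.
\end{lemma}

\begin{proof}
Let $M_s=M+s\Phi^T\Psi$, $S=S_\eta(M_s)$ and $T=S_\eta(M_s^T)$. Since $\Pi M_s=\Pi M$, we have $S\preceq\hat S$, and Lemma \ref{lem:nu}(a) gives $\tr\hat S\le\nu_\eta(M_s)+w$. The same holds for $T$ and $\hat T$. Finally,
\[
\frac{d}{ds}\nu_\eta(M_s)=-2\eta^{-2}\tr\big(\Psi S^{1/2}\,(SM_s^T)\,T^{1/2}\Phi^T\big),
\]
and $\Vert SM_s^T\Vert\le\eta/2$. Apply Cauchy--Schwarz and integrate over $[0,\theta]$.
\end{proof}

The second lemma shows that a term of large weight makes progress. Call $\Psi$ \emph{$r$-flat} for $S$ if
\[
\Big\Vert\Psi S\Psi^T-\frac{\tr S}{w}I\Big\Vert_F\le\frac{\delta r}{\sqrt w},\qquad|\tr(\Psi S^2\Psi^T)-\tr S^2|\le\delta r .
\]

\begin{lemma}\label{lem:drift}
Let $\kappa=w/r\le\gamma$, $\eta^2=(1-2\kappa)\bar\eta^2$, $\theta=\delta^{-2}\kappa\eta$ and $\mu=\delta/\kappa$. Put
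\[
S=S_\eta(M),\qquad T=\big(I+\eta^{-2}M(I+\Psi^T\Psi/\mu)^{-1}M^T\big)^{-1}.
\]
Then $\tr T\le\tr S+w$. If $\Psi$ is $r$-flat for $S$ and $\Phi$ is $r$-flat for $T$, then
\[
\nu_\eta(M+\theta\Phi^T\Psi)\le\max\{r,\nu_{\bar\eta}(M)\}-(1-30\delta)w .
\]
\end{lemma}

\begin{proof}
Write $x=\tr S$ and $y=\tr S^2$. The matrix $S_\eta(M^T)$ has the same spectrum as $S$. Moreover, $T-S_\eta(M^T)$ lies between $0$ and $I$ and has rank at most $w$. Thus
\begin{equation}\label{eq:TS}
x\le\tr T\le x+w,\qquad\tr T^2\ge y .
\end{equation}
If $x<r-3w$, the claim follows from Lemma \ref{lem:nu}(a). So assume $x\ge r-3w\ge r/2$.

Put $a=x/w$, $X=\mu I+\Psi S\Psi^T$ and $B=\Psi S^2\Psi^T$. Flatness gives $\Vert X-aI\Vert_F\le4\delta a\sqrt w$ and $\Vert B\Vert_F\le\Vert\Psi S\Psi^T\Vert_F\le2a\sqrt w$. Since $X^{-1}\succeq a^{-1}I-a^{-2}(X-aI)$,
\begin{equation}\label{eq:half}
\tr\big[(\mu I+\Psi S\Psi^T)^{-1}\Psi S^2\Psi^T\big]\ge w\frac{\tr S^2}{\tr S}-10\delta w .
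\end{equation}
The same inequality holds for $\Phi$ and $T$.

We now border $M$, first by rows and then by columns. With $\xi=\eta/\sqrt\mu$, let
\[
Z_1=\begin{pmatrix}M\\\xi\Psi\end{pmatrix},\qquad Z_2=\begin{pmatrix}M&\xi\Phi^T\\\xi\Psi&0\end{pmatrix}.
\]
By Woodbury's identity, $x-\nu_\eta(Z_1)$ is the left side of \eqref{eq:half}. The matrix $T_1=S_\eta(Z_1^T)$ has trace $\nu_\eta(Z_1)+w$. Its leading $k\times k$ block is $T$, so the leading block of $T_1^2$ dominates $T^2$. A second use of Woodbury's identity gives
\[
\nu_\eta(Z_2^T)\le\tr T_1-\tr\big[(\mu I+\Phi T\Phi^T)^{-1}\Phi T^2\Phi^T\big].
\]
By \eqref{eq:TS} and \eqref{eq:half},
\[
\nu_\eta(Z_2)\le x+w-\frac{wy}{x}-\frac{wy}{x+w}+20\delta w\le x-w+\frac{2w(x-y)}{x}+(20\delta+2\gamma)w .
\]
Lemma \ref{lem:nu}(c) gives $x\le\nu_{\bar\eta}(M)-2\kappa(x-y)$. Also
\[
2(x-y)(w/x-\kappa)\le2\max\{0,w-\kappa x\}\le6\gamma w.
\]
Hence $\nu_\eta(Z_2)\le\nu_{\bar\eta}(M)-w+28\delta w$.

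Replace the zero block of $Z_2$ by $-\delta\eta I$. This adds at most $\delta w$ to $\nu_\eta$, by Lemma \ref{lem:nu}(a). The Schur complement of the new block is $M+\theta\Phi^T\Psi$, so Lemma \ref{lem:nu}(b) finishes the proof.
\end{proof}

\subsection{Bounds for windows}

We must apply a window to a matrix $S$ that depends on the window's own seeds. This is possible if, at each time scale, $S$ is a low rank reduction of a matrix that was known earlier.

Consider the window $\Psi$ of size $w$ at time $u$, in either stream, with $N$ columns. Let $\mathcal G_i$ be the $\sigma$-field generated by the other stream and by the seeds of this stream up to time $u-2^{i+1}+1$. Then $\psi_i$ is independent of $\mathcal G_i$, while $\psi_{i+1},\psi_{i+2},\dots$ are $\mathcal G_i$-measurable.

\begin{lemma}\label{lem:window}
Let $i_0\ge1$, and let $0\preceq S\preceq S_{i_0}\preceq S_{i_0+1}\preceq\dots\preceq I$ be random matrices. Suppose that $S_i$ is $\mathcal G_i$-measurable and $\rank(S_i-S)\le wH^{2^i}$.
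\begin{enumerate}
\item[(a)] There are events $\mathcal E_i$, $i\ge i_0$, with $\PP(\mathcal E_i\mid\mathcal G_i)\le H^{-5\cdot2^i}$, such that the following holds. If none of them occurs and $\tr S\le wH^{2^{i_0}}$, then
\[
\tr(\Psi S\Psi^T)\le\Gamma^{2^{i_0}}(\tr S+w).
\]
\item[(b)] Suppose also that $i_0=1$, $S$ is $\mathcal G_0$-measurable, $w<N$ and $\gamma r/3\le w\le\gamma r$. There is a further event $\mathcal E_0$ with $\PP(\mathcal E_0\mid\mathcal G_0)\le C_0\gamma^2/\delta^4$, where $C_0$ is absolute. If no $\mathcal E_i$, $i\ge0$, occurs and $\tr S\le2r$, then $\Psi$ is $r$-flat for $S$.
\end{enumerate}
The events are determined by $S$, the $S_i$ and the factors of $\Psi$. Only finitely many are nonempty.
\end{lemma}

\begin{proof}
Put $\Psi_i=\psi_i\psi_{i+1}\cdots$ and $D_i=\Psi_i^T\Psi_i-\Psi_{i+1}^T\Psi_{i+1}$. For $i\ge i_0$ define
\begin{gather*}
s_i=2wH^{2^i},\qquad W_i=\Psi_{i+1}S_i\Psi_{i+1}^T,\\
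e_i=\Vert S_i^{1/2}D_iS_i^{1/2}\Vert_F,\qquad f_i=|\tr S_iD_i| .
\end{gather*}
Let $\mathcal E_i$ be the event that
\begin{equation}\label{eq:apriori}
\tr W_i\le2s_i,\qquad\Vert W_i\Vert_F^2\le4s_i
\end{equation}
both hold, but the following inequality fails:
\begin{equation}\label{eq:ef}
f_i+\sqrt{s_i}\,e_i\le2^{-i}w.
\end{equation}
If $d_i=N$, then $D_i=0$ and $\mathcal E_i$ is empty. Otherwise write $z=H^{2^i}$. Then $wz^{10}\le d_i\le wz^{20}$, and $\psi_i$ has at most $z^{20}$ blocks and accuracy $z^{-40}$. The quantities $e_i$ and $f_i$ are those in \eqref{eq:b1} and \eqref{eq:b2}, with $W=W_i$. So when \eqref{eq:apriori} holds,
\[
\E[f_i^2+s_ie_i^2\mid\mathcal G_i]\le128w^2z^{-7}.
\]
Markov's inequality gives $\PP(\mathcal E_i\mid\mathcal G_i)\le256\cdot4^iz^{-7}\le z^{-5}$.

Suppose that no $\mathcal E_i$ occurs and $\tr S\le wH^{2^{i_0}}$. Then $\tr S_i\le s_i$. Let $S'$ be any of $S,S_{i_0},\dots,S_i$. We can write $S_i-S'=S_i^{1/2}ZS_i^{1/2}$ with $0\preceq Z\preceq I$ and $\rank Z\le s_i$. Consequently \eqref{eq:ef} implies
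\begin{equation}\label{eq:transfer}
|\tr S'D_i|\le2^{-i}w,\qquad\Vert S'^{1/2}D_iS'^{1/2}\Vert_F\le e_i\le2^{-i}\sqrt w .
\end{equation}
We prove \eqref{eq:ef} by downward induction on $i$. Assume it holds for all larger indices, and sum \eqref{eq:transfer} over them with $S'=S_i$. This gives $\tr W_i\le s_i+w$ and $\Vert W_i\Vert_F\le\sqrt{s_i}+\sqrt w$. Thus \eqref{eq:apriori} holds. Since $\mathcal E_i$ does not occur, \eqref{eq:ef} holds too.

Summing \eqref{eq:transfer} with $S'=S$, we find that $D=\Psi_{i_0}^T\Psi_{i_0}-I$ satisfies
\begin{equation}\label{eq:D}
|\tr SD|\le w,\qquad\Vert S^{1/2}DS^{1/2}\Vert_F\le\sqrt w .
\end{equation}
Part (a) follows because $\Vert\psi_0\cdots\psi_{i_0-1}\Vert^2\le\Gamma^{2^{i_0}}$.

For (b), put $W=\Psi_1S\Psi_1^T$ and $W'=\Psi_1S^2\Psi_1^T\preceq W$. Let $\mathcal E_0$ be the event that $\Vert W\Vert_F^2\le4r$ and
\[
\Big\Vert\psi_0X\psi_0^T-\frac{\tr X}{w}I\Big\Vert_F>\frac{\delta r}{2\sqrt w}\quad\text{for some }X\in\{W,W'\}.
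\]
Its probability bound follows from \eqref{eq:b3}. Suppose that no $\mathcal E_i$ occurs and $\tr S\le2r$. As $2r\le wH^2$, \eqref{eq:D} applies and gives
\[
\Vert W\Vert_F\le\sqrt{2r}+\sqrt w\le2\sqrt r,\quad|\tr W-\tr S|\le w,\quad|\tr W'-\tr S^2|\le\sqrt{2rw}.
\]
The last two bounds are at most $\delta r/2$ by \eqref{eq:gamma}. Since $\mathcal E_0$ does not occur, $\Psi$ is $r$-flat for $S$.
\end{proof}

\subsection{Bounds for the sum (proof of Proposition \ref{prop:core})}\label{sec:core}

Fix $M_0$ and $V$. Pad $V$ with zero rows to $N$ rows, and let $V'$ consist of the first $k$ columns of $I_{N'}$. From now on $\Phi_\alpha$ and $\Psi_\alpha$ stand for $\Phi_\alpha V$ and $\Psi_\alpha V'$. Lemma \ref{lem:window} applies to these matrices after the embedding $S\mapsto VSV^T$ or $S\mapsto V'SV'^T$.

Let $M_t$ be $M_0$ plus all terms $\theta_\alpha\Phi_\alpha^T\Psi_\alpha$ with time at most $t$. Let $\mathcal F_t$ be generated by both streams up to time $t$. Consider the statement
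\[
\mathsf C(j,t):\qquad\nu_{\eta_{j,t}}(M_t)\le r_{j,t}.
\]
It is true whenever $r_{j,t}\ge k$, and in particular for $t=0$. For $t<0$ we read it as $\mathsf C(j,0)$. By \eqref{eq:final}, it suffices to prove $\mathsf C(J,\tau)$ with probability $1-\eps$.

Relative to a pair $(j,t)$, a term $(j+g,t-a)$ with $a\ge0$ has \emph{height} $g\in\mathbb Z$ and \emph{age} $a$. It is \emph{faint} if $g>a$. There are at most $g$ faint terms of height $g\ge1$. We order the faint terms by height and then by age. Since $w_t\le w_{t-a}\le3\cdot2^aw_t$, for every $h\ge1$ we have
\begin{equation}\label{eq:rank}
\sum_{\text{age}<h,\ \text{height}\le h}w_\alpha\le6(2K)^hw_{j,t}\le K^{2h}w_{j,t}.
\end{equation}

\paragraph{Tests} To each pair $(j,t)$ with $j\ge0$ and $1\le t\le\tau$ we attach a fixed list of applications of Lemma \ref{lem:window}, called tests.
\begin{itemize}
\item \emph{Main tests}, if $\alpha=(j,t)$ is a term. Let $M$ be $M_{t-1}$ without the terms that are faint relative to $(j,t)$. Form $S$ and $T$ as in Lemma \ref{lem:drift}, with $r=r_{j,t-1}$ and $\eta=\eta_{j,t}$. Apply part (b) to $(\Psi_\alpha,S)$ and to $(\Phi_\alpha,T)$. For these two tests put $j'=j$, $u=t$ and $g=0$.

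\item \emph{Tests of height $g\ge1$}. Choose $j'\ge0$ with $j-3g\le j'\le j$, and a term $\alpha=(j'+g,u)$ that is faint relative to $(j',t)$. Choose also a time $s\in[u,t]$ and $\eta\in\{\eta_{j',t-1},\eta_{j',t}\}$. Let $M$ be $M_s$ without $\alpha$ and the faint terms that follow it. Form $\hat S$ and $\hat T$ as in Lemma \ref{lem:weak}. Apply part (a) to $(\Psi_\alpha,\hat S)$ and to $(\Phi_\alpha,\hat T)$, where $i_0\ge1$ is least with $2^{i_0}\ge g$. There are at most $16g^3$ tests of height $g$.
\end{itemize}

We must supply the matrices $S_i$. Put $h_0=1$ and $h_i=3\cdot2^i$ for $i\ge1$. For $i\ge i_0$, let $\mathcal I_i$ consist of $\alpha$ and the terms of $M$ with time greater than $u-2^{i+1}+1$.

For a test of $\Psi_\alpha$, let $\Pi_i$ project orthogonally onto $\bigcap_{\alpha'\in\mathcal I_i}\ker\Phi_{\alpha'}$, and take
\[
S_i=S_\eta(\Pi_iM).
\]
The projector depends only on the left stream, and it annihilates every term in $\mathcal I_i$. Hence $S_i$ is $\mathcal G_i$-measurable. For a test of $\Phi_\alpha$, exchange the streams and transpose $M$.

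The $S_i$ increase with $i$. Comparing inverses shows that each dominates the tested matrix, with a difference of rank at most $\rank(I-\Pi_i)$. For the matrix $T$, this uses the fact that $(I+\Psi_\alpha^T\Psi_\alpha/\mu)^{-1}$ is the identity on $\ker\Psi_\alpha$. Relative to $(j',t)$, all members of $\mathcal I_i$ have age less than $h_i$ and height at most $h_i$. So by \eqref{eq:rank}, the rank is at most $K^{6\cdot2^i}w_{j',t}\le w_\alpha H^{2^i}$, as required. In a main test, the tested matrix does not depend on the time-$t$ seed of the tested stream, so it is $\mathcal G_0$-measurable.

Let $\mathcal B_i(j,t)$ be the union of the events $\mathcal E_i$ over all tests attached to $(j,t)$. It belongs to $\mathcal F_t$. For $i\ge1$, at most $18\cdot16^i\le17^{2^i}$ tests contribute. For $i=0$, only the main tests do. In every case $\mathcal F_{t-h_i}\subseteq\mathcal G_i$, so Lemma \ref{lem:window} and \eqref{eq:gamma} give
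\begin{equation}\label{eq:bad}
\PP\big(\mathcal B_i(j,t)\mid\mathcal F_{t-h_i}\big)\le q^{h_i}.
\end{equation}

\begin{lemma}\label{lem:move}
\begin{enumerate}
\item[(a)] If no $\mathcal B_i(j,t)$ occurs and $w_{j,t}\ge2$, then $\mathsf C(j,t-1)$ implies $\mathsf C(j,t)$.
\item[(b)] Suppose $i$ is the largest index for which $\mathcal B_i(j,t)$ occurs, and $j\ge3h_i$. Then $\mathsf C(j-3h_i,t-h_i)$ implies $\mathsf C(j,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that faint terms can be removed and restored cheaply. Consider a pair of tests of height $g\ge1$ none of whose events occurs, and write $w'=w_{j',t}$. Suppose that
\begin{equation}\label{eq:switch}
\nu_\eta\le\tfrac12H^gw'\quad\text{for $M$ or for $M+\theta_\alpha\Phi_\alpha^T\Psi_\alpha$}.
\end{equation}
Since $w'\le w_\alpha\le K^{2g}w'$, Lemma \ref{lem:weak} gives $\tr\hat S,\tr\hat T\le H^gw'\le w_\alpha H^{2^{i_0}}$. As $2^{i_0}\le2g$, Lemma \ref{lem:window}(a) bounds $\tr(\Psi_\alpha\hat S\Psi_\alpha^T)$ and $\tr(\Phi_\alpha\hat T\Phi_\alpha^T)$ by $2(H\Gamma^2)^gw'$. Also $\theta_\alpha/\eta\le(2K/\Lambda)^g$. Thus adding or removing $\alpha$ changes $\nu_\eta$ by at most
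\[
2(2KH/\Gamma)^gw'\le\delta4^{-g}w' .
\]
We always remove faint terms in decreasing order and add them in increasing order, so each switch is covered by a pair of tests. Since $\sum_gg4^{-g}<1$, one such sweep changes $\nu_\eta$ by at most $\delta w'$, as long as \eqref{eq:switch} holds before each switch.

(a) We may assume $r_{j,t}<k$, so that $(j,t)$ is a term. Write $r=r_{j,t-1}$ and $w=w_{j,t}$, and take $j'=j$. We pass from $M_{t-1}$ to $M_t$ in four stages.
\begin{enumerate}
\item Remove all faint terms, at threshold $\eta_{j,t-1}$. The soft nullity is now at most $r+\delta w$.
\item Add the term $(j,t)$ and lower the threshold to $\eta_{j,t}$. The matrices in the main tests have trace at most $2r$, so both windows are $r$-flat. By Lemma \ref{lem:drift}, the soft nullity is at most $r-(1-31\delta)w$.
\item Add the terms of time $t$ and negative height. Their total rank is at most $2w/K\le2\delta w$.
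\item Add all faint terms up to time $t$, at a cost of at most $\delta w$.
\end{enumerate}
Throughout, the soft nullity is at most $r+w\le Hw/2$, so \eqref{eq:switch} holds. The final value is at most $r-(1-34\delta)w=r_{j,t}$.

(b) Put $h=h_i$, $j'=j-3h$, $s=\max\{t-h,0\}$ and $\eta=\eta_{j',t}$. Heights are now relative to $(j',t)$. No event occurs in any test of height greater than $h$, since such a test has $i_0>i$. By hypothesis, $\nu_\eta(M_s)\le r_{j',s}\le2^hr_{j',t}$.

Remove from $M_s$ the faint terms of height greater than $h$. Next add the terms with time in $(s,t]$ and height at most $h$, whose total rank is at most $K^{2h}w'$. Finally, add all faint terms of height greater than $h$ up to time $t$. The result is $M_t$. Throughout, the soft nullity is at most
\[
2^hr_{j',t}+(K^{2h}+2\delta)w'\le\min\{\tfrac12H^hw',\ K^{3h}r_{j',t}\},
\]
where we used $w'\le r_{j',t}\le3w'/\gamma$. The first bound justifies \eqref{eq:switch}, and the second equals $r_{j,t}$. Since $\eta_{j,t}\le\eta$, the statement $\mathsf C(j,t)$ follows.
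\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
We follow a path backward from $(J,\tau)$. At $(j,t)$, move to $(j,t-1)$ if no $\mathcal B_i(j,t)$ occurs. Otherwise take the largest such $i$, mark the time interval $(t-h_i,t]$, and move to $(j-3h_i,t-h_i)$. Let $z$ be the total length marked so far, so that $j=J-3z$. The path \emph{fails}, and stops, as soon as $z>\beta(\tau-t)$. Otherwise it stops when $t\le0$.

Suppose the path does not fail. Since $t\ge-z$, we have $z\le2\beta\tau$ throughout, and hence $j\ge0$. At each position with $t\ge1$, \eqref{eq:sched} and $K^{3\beta}\le e^{\gamma/6}$ give
\[
r_{j,t}\ge K^{-3z}e^{\gamma(\tau-t)/6}r_{J,\tau}\ge R/2 .
\]
Therefore $w_{j,t}\ge\gamma R/6\ge2$. The statement $\mathsf C$ is true at the end of the path, and Lemma \ref{lem:move} carries it back to $(J,\tau)$.

Now suppose the path fails with marked length $z$. The marked intervals are disjoint and lie among the last $\lfloor z/\beta\rfloor$ times up to $\tau$. Choosing their union and then their right endpoints shows that there are at most $(2e/\beta)^z$ such families. A family determines the triple $(i,j,t)$ for each of its intervals. By \eqref{eq:bad} and successive conditioning, all the corresponding events occur with probability at most $q^z$. By \eqref{eq:gamma}, the path fails with probability at most $\sum_{z\ge1}(2eq/\beta)^z\le\eps$.
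\end{proof}

\subsection{Proofs of Theorems \ref{thm:lu}--\ref{thm:pert}}

Proposition \ref{prop:core} with $R=R_0$ leaves a bounded number of small singular values. One more term removes them.

\begin{lemma}\label{lem:end}
There is an explicit random $n\times k$ matrix $G_1$, of rank at most $C$ and using at most $C\log n$ bits, with $\Vert G_1\Vert\le C\sqrt{nk}$ and the following property. If $M$ is $k\times k$, $\nu_\eta(M)\le R_0$ and $V$ is an $n\times k$ isometry, then $\sigma_k(M+\eta V^TG_1)\ge c\eta$ with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
Fix a large $d\in\mathcal D$, depending on $\eps$. Let $\Phi$ and $\Psi$ be independent block maps with $d$ rows. Their numbers of columns are the least elements of $\mathcal D$ that are at least $\max\{n,3d\}$ and $\max\{k,3d\}$, and their accuracies are the reciprocals of these numbers. Let $X$ be an independent $d\times d$ matrix with independent entries uniform in $\{1,\dots,2^a\}$, where $a=\lceil\log_2(4d/\eps)\rceil$. Take $G_1$ to be the leading $n\times k$ block of $\Phi^TX\Psi$.

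By scaling, assume $\eta=1$. In its singular bases, $M=\mathrm{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_2$ holds the singular values that are at most $1$. Both the order of $\Sigma_2$ and $\Vert\Sigma_1^{-1}\Vert_F^2$ are at most $2R_0$. Restrict the block maps by $V$ and $V'$ as before, and write them in these bases as $(\Phi_1,\Phi_2)$ and $(\Psi_1,\Psi_2)$. Put $Y=\Psi_1\Sigma_1^{-1}\Phi_1^T$. We use \eqref{eq:b1}, the identity $\E\psi^T\psi=I$ and Markov's inequality. If $d$ is large enough, then with probability at least $1-\eps/2$,
\begin{gather*}
\Vert\Phi_2^T\Phi_2-I\Vert,\ \Vert\Psi_2^T\Psi_2-I\Vert\le\tfrac12,\\
\Vert\Psi_1\Sigma_1^{-1}\Vert_F,\ \Vert\Sigma_1^{-1}\Phi_1^T\Vert_F,\ \Vert Y\Vert_F\le C .
\end{gather*}
Fix block maps for which these bounds hold.

Let $M'=M+V^TG_1$ and $\tilde X=X(I+YX)^{-1}$. Whenever $\tilde X$ is defined,
\begin{gather*}
M_{11}'^{-1}=\Sigma_1^{-1}-\Sigma_1^{-1}\Phi_1^T\tilde X\Psi_1\Sigma_1^{-1},\\
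M_{11}'^{-1}M'_{12}=\Sigma_1^{-1}\Phi_1^T\tilde X\Psi_2,\qquad M'_{21}M_{11}'^{-1}=\Phi_2^T\tilde X\Psi_1\Sigma_1^{-1},
\end{gather*}
and the Schur complement of $M'_{11}$ is $Z=\Sigma_2+\Phi_2^T\tilde X\Psi_2$. So $\Vert M'^{-1}\Vert\le C$ once $\tilde X$ and $Z^{-1}$ are bounded by constants.

The function
\[
f(X)=\det\begin{pmatrix}I+YX&-\Psi_2\\\Phi_2^TX&\Sigma_2\end{pmatrix}=\det(I+YX)\det Z
\]
is a polynomial of degree at most $d$. It is nonzero, because $\tilde X$ covers a neighborhood of $0$ and $\Phi_2,\Psi_2$ are injective. By the Schwartz--Zippel lemma, $f(X)\det(I+YX)$ is nonzero on a fraction at least $1-\eps/2$ of the grid.

The corresponding order statistic of $|f(X)\det(I+YX)|$ over the grid is therefore a positive continuous function of $(\Sigma_2,\Phi_2,\Psi_2,Y)$. These data range over a compact set that depends only on $\eps$. Thus $|f(X)\det(I+YX)|\ge c$ with probability at least $1-\eps/2$. Both factors are bounded above by $C$, so both are also bounded away from zero. This bounds $\tilde X$, and then $Z^{-1}$.
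\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sketch} and \ref{thm:pert}]
It suffices to prove both theorems with $\eps$ replaced by an absolute multiple of it, and we may assume $\eps\le1/4$. Let $p=l-k$.

For $p=0$, take $G_0$ and $\eta$ from Proposition \ref{prop:core} with $R=R_0$. Put $G=G_0+\eta G_1$, with $G_1$ independent of $G_0$. Since $\eta\le C/k$, we have $\Vert G\Vert\le C\log(2k)\sqrt{n/k}$. For every $M_0$ and $V$, with probability at least $1-2\eps$,
\begin{equation}\label{eq:square}
\sigma_k(M_0+V^TG)\ge ck^{-1-6\eps}.
\end{equation}
The choice $M_0=0$ gives Theorem \ref{thm:sketch} for $l=k$. For Theorem \ref{thm:pert}, take $k=n$ and $V=I$. Let $b=C\log(2n)$ be the bound on $\Vert G\Vert$, and use $E=G/b$ and $M_0=bA$. The running times follow from Section \ref{sec:cost} and the form of $G_1$.

For $p\ge1$, let $R=c_1pk^{-\eps}$, where $c_1\in(0,1)$ is a small constant chosen below. If $R<R_0$, then $p+1\le Ck^\eps$, and it suffices to append zero columns to the previous matrix. Otherwise take $G_0$ and $\eta$ from Proposition \ref{prop:core} for this $R$. Then $c(p/k)k^{-7\eps}\le\eta\le p/k$. Put $s=\lceil1/\eps\rceil$ and
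\[
G=\big(G_0,\ \eta p^{-1/2}X\big),
\]
where $X$ is an $n\times p$ matrix of $4s$-wise independent signs, independent of $G_0$. This uses at most $C\log n$ further bits.

Fix $G_0$ such that $M=V^TG_0$ has $\nu_\eta(M)\le R$. Put $T=S_\eta(M^T)$ and $D=T^{1/2}(V^TXX^TV/p-I)T^{1/2}$. The polynomial $\tr D^{2s}$ has degree $4s$ in the signs, so its mean is the same as under full independence. By Lemma \ref{lem:KL},
\[
\PP(\Vert D\Vert>1/2)\le4^sk(C_sR/p)^s\le(4C_sc_1)^s\le\eps
\]
for small $c_1$. When $\Vert D\Vert\le1/2$,
\[
V^TGG^TV\succeq MM^T+\eta^2(I-T^{-1}/2)\succeq\tfrac12\eta^2I .
\]
Lemma \ref{lem:KL} applied to $X^T$ gives $\E\tr(X^TX/n-I)^{2s}\le kC_s^s$. So $\Vert X\Vert\le Ck^\eps\sqrt n$ with probability at least $1-\eps$, and then $\Vert G\Vert\le Ck^\eps\sqrt{n/k}$. Altogether, $\Vert G\Vert/\sigma_k(V^TG)\le Ck^{8\eps}\sqrt{nk}/p$ with probability at least $1-3\eps$.
\end{proof}

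\begin{proof}[Proof of Theorem \ref{thm:lu}]
We use the standard reduction of \cite{HMT,SSAA}. Let $V$ hold $k$ leading right singular vectors of $A$, and put $A_k=AVV^T$ and $F=(V^TG)^\dagger V^T$. On the event of Theorem \ref{thm:sketch}, $A_kGF=A_k$. We have $LU=L_yL_y^\dagger PAQ$, and the range of $L_y$ contains that of $PAG$. Hence
\begin{align*}
\Vert PAQ-LU\Vert&\le\Vert A-AGF\Vert=\Vert(A-A_k)(I-GF)\Vert\\
&\le\Big(1+\frac{\Vert G\Vert}{\sigma_k(V^TG)}\Big)\sigma_{k+1}(A),
\end{align*}
and Theorem \ref{thm:sketch} bounds the ratio.
\end{proof}

\subsection{Analysis of the bounds}

The number of bits in Theorem \ref{thm:sketch} is optimal up to a constant factor.

\begin{proposition}
Let $k\le l\le2k$ and $l<n$. If a random $n\times l$ matrix $G$ takes at most $n/4$ values, then there is an $n\times k$ isometry $V$ with $\sigma_k(V^TG)=0$ for all of them.
\end{proposition}

\begin{proof}
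Let $a=\lfloor(n-1)/l\rfloor$. Then $ka\ge kn/(2l)\ge n/4$, so the values can be split into at most $k$ groups of size at most $a$. Each group has fewer than $n$ columns in total, so some nonzero vector is orthogonal to all of them. Choose $V$ whose range contains these vectors.
\end{proof}

For $A=VV^T$, the sample $AG$ then always misses part of the range of $A$, although $\sigma_{k+1}(A)=0$.

\begin{rem}
The Gaussian error is the right benchmark for projection onto the range of $AG$. Multiplying $A$ on the right by a Haar orthogonal matrix has the same effect as making the range of a full rank $G$ uniformly distributed. So no test matrix chosen independently of $A$ has a better worst case than the Gaussian one, which is described in \cite{WC}.
\end{rem}

\section*{Conclusion}

For fixed $\eps$ and $k\le l\le2k$, an explicit sample space of polynomial size gives the Gaussian error bound for randomized LU up to a factor $O_\eps(k^\eps)$, with probability $1-\eps$. A small sample space therefore does not force oversampling, and it costs an arbitrarily small amount in the error exponent.

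The constants in the construction are very large, and we make no claim about practical performance. We have not removed the factor $k^\eps$, nor obtained Gaussian tail bounds at polynomially small failure probabilities, with $O(\log n)$ bits.

\end{document}
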